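# An accuracy floor for formal interpretation of cyber-physical systems with unknown perturbation covariance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Formal interpretation seeks a temporal logic formula that a system satisfies on a box of initial states, with a worst-case robustness margin below a tolerance $\iota$. In the model of Chen, Sabato and Kong, the dynamics are deterministic, measurements are exact, and the initial state suffers a Gaussian perturbation of unknown covariance. We determine how small $\iota$ can be when any finite number of simulations is allowed. We treat threshold inquiries, additive unobserved perturbations, and bounded robustness functions that are $L$-Lipschitz on the box and merely measurable outside it. In any fixed dimension $n\ge2$, if the covariance is known to within a small $\epsilon$ in operator norm, the best worst-case tolerance has order $L\sqrt\epsilon$. For a compact set of positive definite candidate covariances, every positive tolerance is attainable exactly when the set is totally ordered in the Loewner order. For any two incomparable covariances, we construct two systems whose output laws coincide at every commanded initial state, although one is safe and the other is not. Both are real analytic on a prescribed ball and measurable outside it.

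## KEYWORDS

Cyber-physical systems; signal temporal logic; lower bounds; Berkson errors; blind deconvolution

## 1. Introduction

A designer who questions a cyber-physical system (CPS) wants an answer that is both true and tight. A bound on a vehicle's acceleration should hold from every admissible initial state, and it should nearly be attained from one of them. Chen, Sabato and Kong [1] formalise this task with signal temporal logic (STL). Given a formula template and a tolerance $\iota$, they use simulations to seek parameters for which the worst-case robustness degree lies between $0$ and $\iota$.

The only randomness in their system model is a Gaussian perturbation of the initial state, whose covariance is unknown. Their algorithm approximates its effect by additive Gaussian noise on the robustness degree. One might hope to remove this approximation. Repeated simulations reveal the entire distribution of the output, and a deterministic system contributes no randomness of its own. Enough simulations might therefore separate the system from the perturbation.

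We show that this hope is justified in one dimension and fails in all higher dimensions. The obstruction arises when each of two candidate covariances exceeds the other in some direction. It puts a floor under the attainable tolerance, and we determine the order of that floor.

*Related work.* Simulation-based mining of temporal requirements was developed in [2,3], and [1] accelerates it by active learning. Bayesian optimisation with perturbed inputs has been studied in [4], where the objective is averaged over the perturbation. Our target is the unperturbed system.

Statistically, an unobserved perturbation of a commanded input is a Berkson error. Nonparametric regression with a known Berkson error law is treated in [5,6]. The closest identification result we know for an unknown error law is due to Schennach [7]. It requires an instrument and one-to-one regression functions. For classical additive errors, Gassiat, Le Corff and Lehéricy [8] show that a second dimension can make an unknown noise law identifiable. In our problem the second dimension has the opposite effect.

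Thresholding the output gives a blind deconvolution problem for a binary image. In one dimension, Esedoglu [9] exploits binary values to recover a bar code together with the width of a Gaussian blur. Sarkar and Baichoo [10] show that certain junctions produce the same image under different Gaussian covariances. In that ambiguity the source is unchanged. We need two different sources, with different maxima, whose blurred level sets agree at every level.

*Contributions.* All results concern the model of Section 3, which bounds the Lipschitz constant only on the initial box. *First*, we prove upper and lower bounds of order $L\sqrt\epsilon$ on the attainable tolerance, where $\epsilon$ is a small uncertainty in the covariance. The lower bound covers all adaptive procedures and all finite budgets. *Second*, we characterise the compact sets of positive definite covariances for which the floor is zero. *Third*, we construct exactly indistinguishable deterministic systems that are real analytic on an arbitrarily large ball. To our knowledge, all three results are new.

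Section 2 fixes notation, and Section 3 states the problem and the theorems. Section 4 reduces the problem to a comparison of pairs of systems. Section 5 gives the positive results, and Section 6 presents the two constructions. Section 7 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Signal temporal logic

We use the threshold template
$$\varphi_\theta=G_{[0,T]}(y<\theta),\qquad \theta\in\mathbb R,$$
which says that the scalar signal $y$ stays below $\theta$ until time $T$. Five of the six templates in the automotive study of [1] have this form. Its robustness degree [11] is $\theta-\sup_{t\le T}y(t)$.

### 2.2. Gaussian smoothing

For a positive semidefinite matrix $M$, let $\gamma_M$ be the law $\mathcal N(0,M)$. Two symmetric matrices are *comparable* if their difference is positive or negative semidefinite. A *chain* is a set of pairwise comparable matrices.

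Let $D$ be symmetric. A pair $(a,b)$ of bounded measurable functions is *$D$-balanced* if
$$a*\gamma_M=b*\gamma_{M'}\quad\text{almost everywhere}\tag{1}$$
for some $M,M'\succeq0$ with $M-M'=D$.

**Lemma 1.** *If $(a,b)$ is $D$-balanced, then (1) holds for every such $M,M'$. If $\Pi$ is a surjective linear map and $(a,b)$ is $\Pi D\Pi^\top$-balanced, then $(a\circ\Pi,b\circ\Pi)$ is $D$-balanced.*

*Proof.* Let $N,N'\succeq0$ with $N-N'=D$. Then
$$(a*\gamma_N-b*\gamma_{N'})*\gamma_{M'}=(a*\gamma_M-b*\gamma_{M'})*\gamma_{N'}=0.$$
Gaussian convolution is injective on tempered distributions, because its Fourier multiplier is smooth and nowhere zero. This proves the first claim. The second follows from $(a\circ\Pi)*\gamma_M=(a*\gamma_{\Pi M\Pi^\top})\circ\Pi$. ∎

A *kernel* is a measurable family $\nu=(\nu_z)$ of probability measures on $[0,1]$. We write $\nu[\psi](z)=\int\psi\,d\nu_z$. Two kernels are $D$-balanced if $(\nu[\psi],\nu'[\psi])$ is $D$-balanced for every continuous $\psi$. The same then holds for bounded Borel $\psi$.

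## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** The initial set $X_0\subset\mathbb R^n$ is a compact box with nonempty interior. A simulation commanded at $x\in X_0$ starts at $x+\zeta$, where $\zeta\sim\gamma_\Sigma$ is drawn afresh and is not reported. It returns the exact output signal $y(\cdot\mid x+\zeta)$ of a deterministic system. The unknown $\Sigma$ lies in a known nonempty compact set $\mathcal C$ of positive definite matrices.

**Assumption 2.** The *response* $f(z)=\sup_{t\le T}y(t\mid z)$ is a Borel function from $\mathbb R^n$ to $[0,1]$, and it is $L$-Lipschitz on $X_0$ for a known $L>0$.

**Remark 1.** Assumption 1 is the additive case of the system model in [1]. As in Section 5.1 of that paper, the robustness of interest is that of the unperturbed trajectory, $r(x,\varphi_\theta)=\theta-f(x)$. We do not adopt the approximation by additive output noise in its Equations (14) and (16). Every response is realised by the system $\dot x=0$, $y=f(x)$, and our lower bounds use these systems.

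### 3.2. Problem statement

A *procedure* with budget $N$ commands at most $N$ simulations, adaptively and possibly at random, and returns a valuation.

**Problem 1.** (Formal interpretation [1]) *Given $\iota>0$ and $\delta\in(0,1)$, return $\theta^*$ such that*
$$\mathbb P\Big(0<\min_{x\in X_0}r(x,\varphi_{\theta^*})<\iota\Big)>1-\delta.\tag{2}$$

The *accuracy floor* $\iota^*(L,\mathcal C)$ is the infimum of the tolerances $\iota$ for which some procedure with a finite budget achieves (2), with $\delta=1/3$, for every system and covariance allowed by Assumptions 1 and 2.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, let $\Sigma_0$ be positive definite, and let*
$$\mathcal C_\epsilon=\{\Sigma=\Sigma^\top:\|\Sigma-\Sigma_0\|_{\rm op}\le\epsilon\}.$$
*Suppose that $0<\epsilon<\lambda_{\min}(\Sigma_0)$, that $L\sqrt\epsilon\le1$, and that every side of $X_0$ has length at least $6\sqrt{n\epsilon}$. Then*
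$$cL\sqrt\epsilon\ \le\ \iota^*(L,\mathcal C_\epsilon)\ \le\ 24\,nL\sqrt\epsilon.$$
*Above the upper bound, every confidence $1-\delta<1$ is attainable. For $\iota\le cL\sqrt\epsilon$, every procedure with a finite budget has worst-case success probability at most $1/2$.*

**Remark 2.** Take $\Sigma_0=\sigma^2I$ and $\epsilon=\sigma^2/2$, so that the covariance is known up to a constant factor. In fixed dimension the floor then has order $L\sigma$. This is the amount by which one typical perturbation can change the response inside the box. Thus, in the worst case, no budget reduces the effect of the perturbation by more than a constant factor.

The hypothesis $(1-\rho)^2/2\ge1-\delta$ in Theorem 1 of [1] restricts that theorem to confidence below $1/2$. For $\iota\le cL\sqrt\epsilon$, no method guarantees more than $1/2$ in the present model.

**Theorem 2.** *For every $n$, $X_0$, $L$ and $\mathcal C$ as in Section 3.1, $\iota^*(L,\mathcal C)=0$ if and only if $\mathcal C$ is a chain.*

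**Remark 3.** The floor is therefore zero when $n=1$, and when only a scalar multiple of the covariance is unknown. It is positive for the two candidates $\mathrm{diag}(1,2)$ and $\mathrm{diag}(2,1)$.

**Theorem 3.** *Let $\Sigma,\Sigma'$ be incomparable positive definite matrices, and let $\mathcal B$ be an open ball containing $X_0$. There are Borel functions $f,g:\mathbb R^n\to[0,1]$, real analytic on $\mathcal B$, such that*
$$\max_{X_0}f\le\tfrac14,\qquad \max_{X_0}g\ge\tfrac34,$$
*and $f(x+\zeta)$ and $g(x+\zeta')$ have the same law for every $x\in\mathbb R^n$. Here $\zeta\sim\gamma_\Sigma$ and $\zeta'\sim\gamma_{\Sigma'}$.*

**Remark 4.** The first system satisfies $G_{[0,T]}(y<1/2)$ throughout $X_0$, and the second does not. Even infinitely many simulations cannot tell them apart. In imaging terms, $\{f>1/2\}$ and $\{g>1/2\}$ differ on an open set but have identical blurred images.

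## 4. Twin systems

A deterministic response that oscillates rapidly can imitate a random one. Following the idea of Young measures [12], we include such limits explicitly.

A *relaxed system* is a triple $(f,\nu,\Sigma)$. Here $f:X_0\to[0,1]$ is $L$-Lipschitz, $\Sigma\in\mathcal C$, and $\nu$ is a kernel on $\mathbb R^n$ with $\nu_z=\delta_{f(z)}$ for almost every $z\in X_0$. Every system of Section 3.1 gives a relaxed system.

Two relaxed systems $(f,\nu,\Sigma)$ and $(g,\nu',\Sigma')$ are *twins* if their kernels are $(\Sigma-\Sigma')$-balanced. Equivalently, their output laws agree at every $x\in\mathbb R^n$.

**Proposition 1.** *Suppose that twins satisfy $\max g-\max f\ge\iota$. For every $N$ and $\beta>0$, the functions $f,g$ have globally Lipschitz extensions $\mathbb R^n\to[0,1]$ with the following property. Every procedure with budget $N$ and tolerance $\iota$ succeeds with probability at most $1/2+\beta$ on one of the two resulting deterministic systems.*

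**Proposition 2.** *Suppose that all twins satisfy $\sup_{X_0}|f-g|\le\Delta$. Then, for every $\iota>2\Delta$ and $\delta\in(0,1)$, a procedure with a finite budget solves Problem 1 for all allowed systems and covariances.*

**Remark 5.** The proofs are in Appendices 8.1 and 8.2. In Proposition 1, the Lipschitz constants outside $X_0$ depend on $N$ and $\beta$. Proposition 2 uses compactness and gives no explicit budget.

## 5. Solutions

The positive results follow from restrictions on twins.

**Proposition 3.** *Let $(f,\nu,\Sigma)$ and $(g,\nu',\Sigma')$ be twins.*

1. *If $\Sigma$ and $\Sigma'$ are comparable, then $f=g$.*
2. *Under the hypotheses of Theorem 1, $\sup_{X_0}|f-g|\le12\,nL\sqrt\epsilon$.*

*Proof.* For part 1, assume $D=\Sigma-\Sigma'\succeq0$. Lemma 1 gives $\nu'[\psi]=\nu[\psi]*\gamma_D$ almost everywhere. Suppose that $f(z_0)\ne g(z_0)$ at an interior point of $X_0$. Choose a continuous $\psi\ge0$ with $\psi\circ f=1$ and $\psi\circ g=0$ near $z_0$. Almost everywhere near $z_0$, the left side vanishes. The right side is positive there, because $\gamma_D$ charges every ball about the origin. This is a contradiction.

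For part 2, apply (1) with $M=\Sigma-\Sigma_0+2\epsilon I$ and $M'=\Sigma'-\Sigma_0+2\epsilon I$. Both matrices lie between $\epsilon I$ and $3\epsilon I$, so (1) holds everywhere. Put $R=3\sqrt{n\epsilon}$. By Markov's inequality, both Gaussians give mass at least $2/3$ to the ball of radius $R$.

Suppose that the ball of radius $R$ about $x'$ lies in $X_0$. The common smoothed law at $x'$ has mass at least $2/3$ within $LR$ of $f(x')$, and also within $LR$ of $g(x')$. Hence $|f(x')-g(x')|\le2LR$. Every point of $X_0$ is within $\sqrt nR$ of such an $x'$. Therefore $|f-g|\le2LR(1+\sqrt n)\le12\,nL\sqrt\epsilon$. ∎

Propositions 2 and 3 prove the upper bound in Theorem 1 and the sufficiency in Theorem 2.

## 6. Case studies

### 6.1. Twins at a corner of the initial box

The lower bound in Theorem 1 must hold even when the box is very large compared with $\sqrt\epsilon$. We therefore construct twins that are deterministic on an entire infinite sector. Let $D_0=\frac12\mathrm{diag}(1,-1)$, and let $\Gamma\subset\mathbb R^2$ be the closed convex cone generated by $(-3,-1)$ and $(-2,-1)$.

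**Proposition 4.** *There are $D_0$-balanced kernels $\nu,\nu'$ on $\mathbb R^2$ and a Lipschitz function $g_*:\Gamma\to[0,1]$ such that $g_*(0)=\eta>0$ and*
$$\nu_z=\delta_0,\qquad \nu'_z=\delta_{g_*(z)}\qquad\text{for almost every }z\in\Gamma.$$

The proof is in Appendix 8.3. It rests on the identity
$$\frac{(1,\tau)^\top(1,\tau)-(\tau,1)^\top(\tau,1)}{2(1-\tau^2)}=D_0,\qquad|\tau|<1.\tag{3}$$
By (3), Gaussian mass on a line with direction $(1,\tau)$ in one system can be matched by Gaussian mass on a line with direction $(\tau,1)$ in the other. We build the level curves of $g_*$ from lines that cut the corner of $\Gamma$, and arrange that all the matching lines miss $\Gamma$.

*Proof of the lower bound in Theorem 1.* Translate the box so that $X_0=\prod_i[0,\ell_i]$. Set
$$\Pi x=-\frac2{\sqrt\epsilon}\,(3x_1+2x_2,\ x_1+x_2),\qquad D=\frac\epsilon8\begin{pmatrix}-3&5\\5&-8\end{pmatrix}\oplus0_{n-2}.$$
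Then $\Pi X_0\subset\Gamma$, $\Pi D\Pi^\top=D_0$, $\|\Pi\|_{\rm op}\le8/\sqrt\epsilon$ and $\|D\|_{\rm op}\le2\epsilon$. In particular, $\Sigma=\Sigma_0+D/2$ and $\Sigma'=\Sigma_0-D/2$ lie in $\mathcal C_\epsilon$.

Let $L_0\ge1$ be a Lipschitz constant of $g_*$. Compose the kernels of Proposition 4 with $\Pi$, and multiply their outputs by $L\sqrt\epsilon/(8L_0)\le1$. By Lemma 1 this gives twins. Their maxima differ by at least $\eta L\sqrt\epsilon/(8L_0)$. Proposition 1 completes the proof, with $c=\eta/(8L_0)$. ∎

### 6.2. Exact twins for any incomparable pair

The corner construction chooses $\Sigma-\Sigma'$ to suit the box. Theorem 3 must handle every incomparable pair. In suitable linear coordinates $u,v$, its responses on $\mathcal B$ are
$$f=\tfrac14\sin^2(qu),\qquad g=\tfrac14\sin^2(qv)+\tfrac34e^{-v^2/h^2}.$$
For large $q$ and small $h$, their output laws nearly agree. In Appendix 8.4 we cancel the discrepancy exactly by changing the systems outside $\mathcal B$, and then remove all randomness from the corrections.

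Multiplying both responses by a small positive constant makes them $L$-Lipschitz on $X_0$. Proposition 1 then proves the necessity in Theorem 2.

## 7. Conclusions and future work

In the model of Section 3 and in fixed dimension at least two, a small covariance uncertainty $\epsilon$ limits formal interpretation to accuracy of order $L\sqrt\epsilon$. Passing this limit requires further information, such as a better calibration of the covariance or a record of the realised initial state.

Our lower bounds are worst-case statements, and they use rapid oscillation outside the initial box. We have not determined whether a positive floor persists under a fixed global Lipschitz bound. The correct dependence on $n$ in Theorem 1 is also open.

## 8. Appendix

### 8.1. Proof of Proposition 1

Partition the complement of $X_0$, up to a null set, into congruent open grid boxes $Q$ of diameter at most $h$. Define $F=f$ on $X_0$. On each $Q$, define $F$ as the quantile function of $|Q|^{-1}\int_Q\nu_z\,dz$, evaluated at the first coordinate rescaled to $(0,1)$.

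For a Borel set $E$, the function $1_E\circ F-\nu[1_E]$ is bounded by one, vanishes almost everywhere on $X_0$, and has zero integral on every $Q$. Let $\phi_\Sigma$ be the density of $\gamma_\Sigma$. The output laws of $F$ and $\nu$ at $x$ therefore differ in total variation by at most
$$\sum_Q|Q|\operatorname{osc}_Q\phi_\Sigma(\cdot-x)=O(h),$$
uniformly in $x$.

A bounded monotone function is differentiable almost everywhere, so it is Lipschitz on compact subsets of nearly full measure. Choose finitely many cells, and in each a compact subset on which $F$ is Lipschitz. We can arrange that their union with $X_0$ contains $x+\zeta$ with probability at least $1-h$ for all $x\in X_0$. These compact pieces are disjoint, so $F$ is Lipschitz on their union. Extend it from there to a Lipschitz function on $\mathbb R^n$ and truncate to $[0,1]$. This changes each output law by at most $h$.

Do the same for $g$. The two deterministic systems have output laws within $O(h)$ at every command. Coupling the simulations one at a time shows that the laws of the returned valuations differ by $O(Nh)$. The success intervals $(\max f,\max f+\iota)$ and $(\max g,\max g+\iota)$ are disjoint. The two success probabilities thus sum to at most $1+O(Nh)$. Take $h$ small. ∎

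### 8.2. Proof of Proposition 2

Every sequence of relaxed systems has a subsequence along which $f$ converges uniformly, $\Sigma$ converges, and $\nu[\psi]$ converges weak-* in $L^\infty$ for each continuous $\psi$. This follows from the Arzelà–Ascoli theorem and compactness of Young measures with values in $[0,1]$ [12]. The limit is again a relaxed system.

Enumerate as $(x_j,\psi_j)$ all pairs formed from a countable dense subset of $X_0$ and the monomials. The moments
$$m_j=(\nu[\psi_j]*\gamma_\Sigma)(x_j)$$
are continuous under the above convergence, since the Gaussian densities converge in $L^1$. Two relaxed systems with the same moments are twins, because polynomials are dense in $C[0,1]$ and $\nu[\psi]*\gamma_\Sigma$ is real analytic.

It follows that there is an integer $J$ such that
$$\max_{j\le J}|m_j-m_j'|\le3/J\quad\Longrightarrow\quad\sup_{X_0}|f-g|<\iota/2.$$
Otherwise a subsequence of counterexamples would converge to twins at distance at least $\iota/2>\Delta$.

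Estimate $m_1,\dots,m_J$ by sample means. By Hoeffding's inequality, a fixed finite budget makes all errors at most $1/J$ with probability greater than $1-\delta$. Fix a countable list of relaxed systems whose vectors $(m_1,\dots,m_J)$ are dense among all such vectors. Select the first whose moments are within $2/J$ of the estimates, and call its response $\hat f$. On the good event it exists and $\sup|\hat f-f|<\iota/2$. Return $\theta^*=\max\hat f+\iota/2$. ∎

### 8.3. Proof of Proposition 4

Write $z=(u,v)$. Step 2 uses spectral averaging for rank-one perturbations [13] and the Weyl calculus [14]. We derive the identities that we need.

**Step 1: a kernel that is deterministic on a cone.** For real $u$ and $\operatorname{Im}v>0$, put
$$\Psi(u,v)=-v-\sqrt{(16v^2-u^2)/15},$$
with the root asymptotic to $4v/\sqrt{15}$ at infinity. For real $v$, take the boundary value. Apart from two lines, the plane splits into three regions:

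- On $V_-=\{v<-|u|/4\}$, we have $\Psi=|v|+\sqrt{(16v^2-u^2)/15}>0$, now with the positive root.
- On $V_+=\{v>|u|/4\}$, we have $\Psi<0$.
- On $V_0=\{|v|<|u|/4\}$, we have $\Psi=-v-i\sqrt{(u^2-16v^2)/15}$.

In all three regions $|\Psi|\ge|z|/5$. Let $c_z$ be the Cauchy law on $\mathbb R$ with centre $\operatorname{Re}\Psi$ and scale $|\operatorname{Im}\Psi|$. When $\Psi$ is real, $c_z=\delta_\Psi$.

**Step 2: decomposition into lines.** The function $1/\Psi(1,\cdot)$ maps the upper half-plane into itself. It extends to an odd holomorphic function off $[-1/4,1/4]$, is real on the rest of the real axis, and is asymptotic to $-1/((1+4/\sqrt{15})v)$. The Herglotz representation and homogeneity give
$$\frac1{\Psi(u,v)}=\int\frac{\mu(d\tau)}{\tau u-v},$$
where $\mu$ is an even positive measure on $[-1/4,1/4]$ of mass less than one.

On $L^2(\mu)$, let $\mathsf T$ be multiplication by $\tau$, let $\mathsf e$ be the constant function $1$, and let $\mathsf S=\mathsf e\mathsf e^*$. For $\lambda\in\mathbb R$, let $m_{u,\lambda}$ be the spectral measure of $u\mathsf T-\lambda\mathsf S$ at $\mathsf e$. The rank-one resolvent formula gives
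$$\int\frac{m_{u,\lambda}(dw)}{w-v}=\frac{1/\Psi}{1-\lambda/\Psi}=\frac1{\Psi(u,v)-\lambda}.$$
For $\beta>0$, consider $\pi^{-1}\operatorname{Im}\,(\Psi(u,v+i\beta)-\lambda)^{-1}$. As a function of $v$, it is the Poisson integral of $m_{u,\lambda}$. As a function of $\lambda$, it is a Cauchy density whose law tends weakly to $c_{(u,v)}$ as $\beta\downarrow0$. Integrating against a continuous compactly supported function of $(v,\lambda)$ and using dominated convergence yields
$$c_{(u,v)}(d\lambda)\,dv=m_{u,\lambda}(dv)\,d\lambda.\tag{4}$$

The entire function
$$\Phi(\xi,\xi')=\langle\mathsf e,e^{i(\xi\mathsf T-\xi'\mathsf S)}\mathsf e\rangle$$
is bounded by $\exp(|\operatorname{Im}\xi|/4+|\operatorname{Im}\xi'|)$. By the Paley–Wiener–Schwartz theorem, $\Phi=\langle\mathcal G,e^{i(\xi\tau+\xi's)}\rangle$ for a distribution $\mathcal G$ in $(\tau,s)$ supported in $[-1/4,1/4]\times[-1,1]$. This distribution is real, since $\Phi(-\xi,-\xi')=\overline{\Phi(\xi,\xi')}$ for real arguments. For every smooth $\psi$,
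$$\int\psi\,dm_{u,\lambda}=\langle\mathcal G,\psi(\tau u+\lambda s)\rangle.\tag{5}$$
Indeed, both sides are compactly supported distributions acting on $\psi$, and they agree on the functions $\psi(w)=e^{ilw}$.

**Step 3: a weight equal to one on each level curve.** From now on $0\le\lambda\le10^{-3}$. Put
$$\rho^2=(v-15\lambda)^2-240\lambda^2.$$
Expansion gives
$$u^2-\rho^2=15(\lambda+v)^2+u^2-16v^2.\tag{6}$$
The right side vanishes on $V_-\cap\{\Psi=\lambda\}$ and equals $15|\Psi-\lambda|^2$ on $V_0$.

Fix a smooth probability density $\chi$ supported in $[1,2]$, and define
$$S_p=\frac{\sinh p\rho}{\rho},\qquad E_p=e^{pu}(\cosh p\rho-uS_p),\qquad \omega_\lambda=e^{\rho^2-u^2}\int\chi(p)E_p\,dp.$$
These functions are entire in $\rho^2$, so they are smooth and real. We have
$$E_0=1,\qquad\partial_pE_p=(\rho^2-u^2)e^{pu}S_p.$$
Since $\rho^2\ge-1/4$, we also have $0\le S_p\le4\cosh p\rho$ for $0\le p\le2$. Together with (6), these facts give:

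- (a) $\omega_\lambda=1$ on $V_-\cap\{\Psi=\lambda\}$.
- (b) $\omega_\lambda\le1$ on $V_0$.
- (c) $\omega_\lambda\ge0$ wherever $u\le1/5$.

The definition also shows:

- (d) On $\{|v|\le|u|/3+1\}$, the function $\omega_\lambda$ and each of its derivatives are $O(e^{-u^2/2})$, uniformly in $\lambda$.

**Step 4: matching each weighted line.** Restrict to the line $v=\tau u+\lambda s$, where $|\tau|\le1/3$ and $|s|\le2$. Put $\kappa=1-\tau^2$ and $h=\lambda(s-15)$. We claim that
$$\omega_\lambda(u,\tau u+\lambda s)=e^{-\kappa u^2}\int e^{pu}W(p)\,dp,\tag{7}$$
where $W$ is smooth in $(p,\tau,s,\lambda)$ and vanishes unless $1/2\le p\le3$.

Integration by parts gives
$$\int\chi E_p\,dp=-\int(\chi'+2u\chi)\,e^{pu}S_p\,dp.$$
On the line, $\rho^2=(\tau u+h)^2-240\lambda^2$. Let $U$ be uniform on the unit sphere of $\mathbb R^3$. The identity $\mathbb Ee^{\xi\cdot U}=\sinh\sqrt{\xi\cdot\xi}/\sqrt{\xi\cdot\xi}$, valid for $\xi\in\mathbb C^3$, gives
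$$e^{pu}S_p=p\,\mathbb E\Big[e^{p(1+\tau U_1)u}\,e^{phU_1}\cos\big(\sqrt{240}\,p\lambda U_2\big)\Big].$$
Moreover, $e^{\rho^2-u^2}=e^{-\kappa u^2}e^{2\tau hu}e^{h^2-240\lambda^2}$. For each $U$, substitute
$$p'=p(1+\tau U_1)+2\tau h.$$
This map has derivative at least $2/3$ and sends $[1,2]$ into $[1/2,3]$. One more integration by parts removes the remaining factor $u$. Averaging over $U$ proves (7).

Completing the square turns the right side of (7) into $\int e^{-\kappa(u-w)^2}\widetilde W(w)\,dw$, where $\widetilde W$ is smooth and supported in $1/4\le\kappa w\le3/2$. Let $b_{\lambda,\tau,s}$ and $a_{\lambda,\tau,s}$ be the images of the signed measure $\widetilde W(w)e^{-\kappa t^2}\,dw\,dt$ under the respective maps
$$(w,t)\mapsto(w,\tau w+\lambda s)+t(1,\tau),\qquad (w,t)\mapsto(w,\tau w+\lambda s)+t(\tau,1).$$
Thus $b_{\lambda,\tau,s}$ is the measure $\omega_\lambda\,du$ on the line. For fixed $w$, the two images are multiples of Gaussian laws with equal masses and equal means. By (3), their covariances differ by $D_0$. Hence
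$$a_{\lambda,\tau,s}*\gamma_{\mathrm{diag}(1/2,0)}=b_{\lambda,\tau,s}*\gamma_{\mathrm{diag}(0,1/2)}.\tag{8}$$

The second map has determinant $\kappa$ and satisfies $u-\tau(v-\lambda s)=\kappa w$. So $a_{\lambda,\tau,s}$ has a Schwartz density that depends smoothly on the parameters and is supported in
$$Z=\{u+|v|/2\ge1/5\}.$$

Define $a_\lambda=\langle\mathcal G,a_{\lambda,\tau,s}\rangle$. Since $\mathcal G$ has finite order, the functions $a_\lambda$ are uniformly bounded and supported in $Z$. Take Fourier transforms in (8) and apply $\mathcal G$. Property (d) allows us to exchange $\mathcal G$ with the integral in $u$. By (5), identity (8) then holds with $a_\lambda$ on the left and the finite measure $\omega_\lambda\,m_{u,\lambda}(dv)\,du$ on the right.

Integrating in $\lambda$ and using (4), we conclude that
$$\Big(\int_{(0,\eta)}\psi(\lambda)a_\lambda(z)\,d\lambda,\quad\int_{(0,\eta)}\psi(\lambda)\omega_\lambda(z)\,c_z(d\lambda)\Big)\tag{9}$$
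is $D_0$-balanced for every bounded Borel $\psi$ and every $\eta\le10^{-3}$.

**Step 5: positivity and total mass.** Let $H=1_{[1/10,\infty)}$ and $\widetilde H=H*\gamma_{1/2}$. The pair $(H(u)\widetilde H(v),\widetilde H(u)H(v))$ is $D_0$-balanced. The two linear maps
$$\Pi_\pm z=(u_\pm,v_\pm)=\tfrac2{\sqrt3}\,(u\pm v/2,\ u/2\pm v)$$
satisfy $\Pi_\pm D_0\Pi_\pm^\top=D_0$. By Lemma 1, the functions
$$A=\sum_\pm H(u_\pm)\widetilde H(v_\pm),\qquad B=\sum_\pm\widetilde H(u_\pm)H(v_\pm)$$
form a $D_0$-balanced pair. Both take values in $[0,2]$. Both vanish on $\Gamma$ and on the disc $|z|<1/20$. Both are at least $1/2$ on $Z$, as the term with the sign of $v$ shows.

If $|z|\ge1/20$, then $|\Psi|\ge1/100$. For such $z$, the restriction of $\omega_\lambda(z)c_z(d\lambda)$ to $(0,10^{-3})$ vanishes on $V_\pm$ and has a uniformly bounded density on $V_0$. Choose $K\ge1$ so that $K/2$ bounds the absolute values of this density and of every $a_\lambda$. Set $\eta=\min\{10^{-3},1/(3K)\}$, and define measures on $(0,\eta)$ by
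$$\sigma_z=(a_\lambda(z)+KA(z))\,d\lambda,\qquad \sigma'_z=\omega_\lambda(z)\,c_z(d\lambda)+KB(z)\,d\lambda.$$

Both measures are nonnegative. Indeed, $a_\lambda$ vanishes outside $Z$. By (a) and (c), the first term of $\sigma_z'$ can be negative only when $z\in V_0$ and $u>1/5$, which also implies $z\in Z$. On $Z$ the added densities are at least $K/2$.

Both have mass at most one. For $|z|<1/20$, we have $\sigma_z=0$, and $\sigma'_z\le c_z$ by (a) and (b). Elsewhere each mass is at most $5K\eta/2<1$.

Put the missing mass at $\lambda=\eta$, and let $\nu_z,\nu_z'$ be the images under $\lambda\mapsto\eta-\lambda$. These kernels are $D_0$-balanced, because (9), $(A,B)$ and pairs of equal constants are.

Finally, $\Gamma\setminus\{0\}\subset V_-$ and $\Gamma\cap Z=\varnothing$. On $\Gamma\setminus\{0\}$ we therefore have $\nu_z=\delta_0$ and $\nu'_z=\delta_{g_*(z)}$, where
$$g_*=\max(\eta-\Psi,0).$$
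The function $\Psi$ is smooth on $V_-$ and homogeneous of degree one, so it is Lipschitz on $\Gamma$. Hence $g_*$ is Lipschitz, and $g_*(0)=\eta$. ∎

### 8.4. Proof of Theorem 3

Translate so that $0\in X_0$. The matrix $D=\Sigma-\Sigma'$ has eigenvalues of both signs. Taking two corresponding eigenvectors as rows and scaling them, we obtain $\Pi:\mathbb R^n\to\mathbb R^2$ with
$$\Pi D\Pi^\top=2t\,\mathrm{diag}(1,-1).$$
Fix $t>0$ so small that $\Pi\mathcal B\subset I\times I$, where $I=(-\pi/2,\pi/2)$.

We work on $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalised measure, and put $J=\mathbb T\setminus I$. Let $e_{kl}=e^{i(ku+lv)}$. Let $P_1$ and $P_2$ denote Gaussian smoothing with variance $2t$ in $u$ and in $v$. They multiply $e_{kl}$ by $e^{-tk^2}$ and $e^{-tl^2}$, respectively. In this proof, *balanced* means $P_1a=P_2b$.

The next lemma follows the Lebeau–Robbiano idea [15] that Gaussian decay outweighs an exponential cost of control. The later removal of randomness follows the pattern of convex integration [12] and of Aleksandrov's construction of inner functions [16].

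**Lemma 2.** *Put $w_{kl}=\exp\big(t\min(k^2,l^2)+\frac t2\max(k^2,l^2)\big)$. There are $\alpha_{kl}\in C(J\times\mathbb T)$ and $\beta_{kl}\in C(\mathbb T\times J)$, extended by zero, such that*
$$P_1\alpha_{kl}-P_2\beta_{kl}=e_{kl},\qquad\|\alpha_{kl}\|_\infty+\|\beta_{kl}\|_\infty\le C_tw_{kl}.$$

*Proof.* Nazarov's inequality [17] states that a trigonometric polynomial $Q$ with $m$ terms satisfies $\|Q\|_\infty\le(C/|E|)^{m-1}\sup_E|Q|$ for every set $E\subset\mathbb T$ of positive measure, with $C$ absolute. The subset of $J$ on which $|Q|\le2\|Q\|_{L^2(J)}$ has measure at least $1/4$. Hence $\|Q\|_\infty\le C_0^{M+1}\|Q\|_{L^2(J)}$ whenever $\deg Q\le M$.

Represent the functional $Q\mapsto\widehat Q(0)$ on these polynomials in the inner product of $L^2(J)$. This gives a function $F_M$, continuous on $J$ and zero on $I$, with
$$\widehat F_M(0)=1,\qquad\widehat F_M(j)=0\quad(0<|j|\le M),\qquad\|F_M\|_\infty\le C_1^{M+1},$$
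where $C_1=C_0^2$.

Suppose that $|k|\le|l|=m$. Set $M=3m+M_0$, $\alpha=e^{tk^2}e_{kl}F_M(u)$ and $\beta=0$. Then
$$P_1\alpha=e_{kl}+\sum_{|j-k|>M}\widehat F_M(j-k)\,e^{tk^2-tj^2}e_{jl}.$$
Every index in the sum has $|j|>2m+M_0$. Give Fourier series the norm $\|E\|=\sum w_{kl}|\widehat E(k,l)|$. The norm of the sum, divided by $w_{kl}$, is at most
$$C_1^{M+1}e^{tm^2/2}\sum_{|j|>2m+M_0}e^{-tj^2/2}\le C_t'\,C_1^{3m+M_0+1}e^{-3tm^2/2-tM_0^2/2}.$$
Fix $M_0$ so large that this is at most $1/2$ for every $m$. The ratio $\|\alpha\|_\infty/w_{kl}\le C_1^{3m+M_0+1}e^{-tm^2/2}$ is then bounded. For $|k|>|l|$, take $\alpha=0$ and $\beta=-e^{tl^2}e_{kl}F_M(v)$ with $M=3|k|+M_0$. The same bounds hold.

By linearity we obtain a bounded map $E\mapsto(\alpha,\beta)$ with $P_1\alpha-P_2\beta=E+\mathcal RE$ and $\|\mathcal R\|\le1/2$. Apply it to $(\mathrm{Id}+\mathcal R)^{-1}e_{kl}$. ∎

**Step 1: balanced kernels with prescribed values on two strips.** On $I$, put
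$$f_0(s)=\tfrac14\sin^2(qs),\qquad g_0(s)=f_0(s)+\tfrac34e^{-s^2/h^2},$$
where $q$ is a positive integer. Let $\mu$ be the law of $f_0$ over one period. Define complex measures on $[0,1]$, each of total mass zero, by
$$\lambda_k=\int_Ie^{-iks}(\delta_{f_0(s)}-\mu)\,ds,\qquad \lambda'_k=\int_Ie^{-iks}(\delta_{g_0(s)}-\mu)\,ds.$$
Put $\Lambda=\sum_ke^{-tk^2/4}(|\lambda_k|+|\lambda_k'|)$.

The mass $\|\Lambda\|$ can be made arbitrarily small. All the $\lambda_k$ and $\lambda'_k$ have total variation at most one. Freezing $e^{-iks}$ on each of the $q$ periods in $I$ gives $\|\lambda_k\|\le\pi|k|/q$. For fixed $q$, as $h\to0$, we have $g_0\to f_0$ in $C^1$ on each compact interval that avoids the critical points of $f_0$. A change of variables shows that the images of $e^{-iks}ds$ on such an interval converge in total variation. Finitely many such intervals cover all but an arbitrarily small part of $I$, so $\|\lambda_k'-\lambda_k\|\to0$. By dominated convergence, it suffices to take $q$ large and then $h$ small.

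Start with the kernels equal to $\delta_{f_0(u)}$ on $I\times\mathbb T$ and to $\delta_{g_0(v)}$ on $\mathbb T\times I$, respectively, and to $\mu$ elsewhere. Their imbalance is
$$P_1\nu-P_2\nu'=\sum_ke^{-tk^2}(\lambda_ke_{k0}-\lambda'_ke_{0k}).$$
Subtract
$$\operatorname{Re}\sum_ke^{-tk^2}(\lambda_k\alpha_{k0}-\lambda'_k\alpha_{0k})$$
from $\nu$, and subtract the same expression with $\beta$ in place of $\alpha$ from $\nu'$. This cancels the imbalance. By Lemma 2, the densities of these series with respect to $\Lambda$ converge uniformly and are bounded by a constant $C_2$ depending only on $t$.

To restore positivity, let $\widetilde 1_J=1_J*\gamma_{2t}$, and choose $K$ with $K\min\widetilde1_J\ge C_2+1$. Add the balanced pair
$$K\big(1_J(u)\widetilde1_J(v),\ \widetilde1_J(u)1_J(v)\big)\,(\Lambda-\|\Lambda\|\mu).$$
Now fix $q$ and $h$ so that $K\|\Lambda\|\le1/2$, and put $m=\mu+\Lambda$. All the corrections have total mass zero. Outside their prescribed strips, both kernels are at least $m/2$.

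Call a balanced pair of kernels *admissible* if:

- it has the prescribed values $\delta_{f_0(u)}$ and $\delta_{g_0(v)}$ on the two strips;
- on $J\times\mathbb T$ and $\mathbb T\times J$, respectively, it has densities with respect to $m$ that are continuous as maps into $L^\infty(m)$ and bounded below by a positive constant.

We have just constructed an admissible pair.

**Step 2: converting variance into oscillation.** For an admissible pair, let $Y=(\bar y,\bar y')$ be the pointwise means of its kernels, and let $V,V'$ be their variances. We claim that, for every $\xi>0$ and all sufficiently large integers $p$, there is an admissible pair whose means are uniformly within $\xi$ of
$$Y+\tfrac12(V\cos pu,\ V'\cos pv).\tag{10}$$

Let $\varrho(z,y)$ be the density of $\nu$ on $J\times\mathbb T$, and put $\vartheta(z,y)=\frac12(y-\bar y(z))\varrho(z,y)$. Then
$$|\vartheta|\le\varrho/2,\qquad\int\vartheta\,dm=0,\qquad\int y\,\vartheta\,dm=V/2.$$
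Approximate $\vartheta$ uniformly by a Fejér mean $\tilde\vartheta$ in the variable $v$, of degree $l_0$. It still has zero $m$-integral. Add $\tilde\vartheta\cos pu$ to $\varrho$ on $J\times\mathbb T$. The resulting imbalance has density
$$\sum_{k\in\mathbb Z}\sum_{|l|\le l_0}e^{-tk^2}d^{(p)}_{kl}(y)\,e_{kl}.$$
The coefficients $d^{(p)}_{kl}$ have zero $m$-integral and are uniformly bounded in $L^\infty(m)$. Each tends to zero in that norm as $p\to\infty$, by the Riemann–Lebesgue lemma.

Cancel this imbalance with Lemma 2, taking real parts as before. Since $\sum_ke^{-tk^2}w_{kl}<\infty$ for each $l$, the corrections to both densities tend to zero uniformly. Perform the symmetric operation on $\nu'$. If the Fejér approximations are close enough and $p$ is large, the new densities are at least one third of the old ones, and the means are within $\xi$ of (10). This proves the claim.

**Step 3: passage to deterministic responses.** We use norms and inner products in $L^2(\mathbb T^2)$. As $p\to\infty$, the increment in (10) tends weakly to zero, and its squared norm tends to $(\|V\|^2+\|V'\|^2)/8$. We can therefore choose successive admissible pairs so that
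$$|\langle Y_{j+1}-Y_j,Y_i\rangle|\le2^{-j}\quad(i\le j),\tag{11}$$
$$\|Y_{j+1}-Y_j\|^2\ge\tfrac18(\|V_j\|^2+\|V'_j\|^2)-2^{-j}.\tag{12}$$
For $j'>j$, (11) gives
$$0\le\|Y_{j'}-Y_j\|^2=\|Y_{j'}\|^2-\|Y_j\|^2+O(2^{-j}).$$
The bounded sequence $\|Y_j\|^2$ thus has lower limit at least its upper limit, so it converges. The same identity now shows that $Y_j$ converges in $L^2$. By (12), both variances tend to zero in $L^2$.

Choose Borel representatives $\bar f,\bar g:\mathbb T^2\to[0,1]$ of the limit, equal to $f_0(u)$ and $g_0(v)$ on their strips. For every Lipschitz $\psi$, we have $\nu_j[\psi]\to\psi\circ\bar f$ and $\nu_j'[\psi]\to\psi\circ\bar g$ in $L^2$. Hence
$$P_1(\psi\circ\bar f)=P_2(\psi\circ\bar g).$$

Extend $\bar f$ and $\bar g$ periodically, and set $f=\bar f\circ\Pi$ and $g=\bar g\circ\Pi$. Lemma 1 gives
$$(\psi\circ f)*\gamma_\Sigma=(\psi\circ g)*\gamma_{\Sigma'}.$$
Both sides are continuous, so the output laws agree at every $x\in\mathbb R^n$. On $\mathcal B$ the responses equal $f_0(u)$ and $g_0(v)$. They are therefore real analytic there, with $f\le1/4$ on $X_0$ and $g(0)=3/4$. ∎
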